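\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fs}{(\R^L)^V}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Subsolutions and Lower Bounds for Classification\\
  with Pairwise Relationships}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of a theorem of Felzenszwalb and Svaiter on two
  algorithms for labeling the vertices of a graph.  The theorem says that
  each algorithm converges geometrically to a unique fixed point, and that
  these fixed points bound from below, respectively, the energy and the
  max-marginals of a Markov random field.  We show that the two bounds are a
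  single inequality, measured in the $\ell_1$ norm in one case and in the
  $\ell_\infty$ norm in the other.  The inequality holds for every
  subsolution of the fixed point equation, so it also yields the existence
  of the fixed points.  The proof treats both algorithms at once and needs
  no Markov decision process, no recursion for the max-marginals and no
  appeal to Banach's theorem.  It also sharpens the bound on the
  max-marginals.
\end{abstract}

\section{Introduction}

A pairwise Markov random field scores a labeling of a graph by adding up costs
on vertices and edges.  Finding the best labeling is NP-hard, and a common
substitute is to exchange local information between neighbors until it
stabilizes.  On graphs with cycles such an exchange may never settle.
Felzenszwalb and Svaiter \cite{FS19} introduced two update rules that always
do, and proved that their limits give lower bounds for the labeling problem.

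They analyze the first rule as a diffusion and the second as an optimal
control problem.  In each case convergence comes first and the bounds come
afterwards.  Here we proceed in the opposite order, and one argument is then
enough for both rules.

\subsection{Basic Definitions and Overview of Results}

We keep the hypotheses of \cite{FS19}.  The graph $G=(V,E)$ is undirected,
simple and connected, with $n\ge2$ vertices, and $N(i)$ is the neighborhood of
$i$.  The label set $L$ is finite and non-empty.  Each vertex has a cost
$g_i:L\to[0,\infty)$ and each edge has a cost $h_{ij}:L^2\to[0,\infty)$, with
the convention $h_{ij}(a,b)=h_{ji}(b,a)$.  The \emph{energy} of a labeling
$x\in L^V$ and the \emph{max-marginals} are
\[
  F(x)=\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}h_{ij}(x_i,x_j),
  \qquad
  f_i(\tau)=\min_{x:\,x_i=\tau}F(x).
\]

A \emph{field} $\varphi\in\fs$ consists of one function $\varphi_i:L\to\R$ per
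vertex.  Inequalities between fields, or between vectors, are entrywise.  Fix
$p\in(0,1)$ and $q=1-p$, and fix weights $w_{ij}\ge0$ with
$\sum_{j\in N(i)}w_{ij}=1$ for every $i$.  The two algorithms iterate the
following maps on fields.

\begin{definition}[\cite{FS19}]
  \label{df:maps}
  \begin{align*}
    (T\varphi)_i(\tau) &= pg_i(\tau)+\sum_{j\in N(i)}\min_{u\in L}
      \Big(\frac p2h_{ij}(\tau,u)+qw_{ji}\varphi_j(u)\Big),\\
    (S\varphi)_i(\tau) &= pg_i(\tau)+\sum_{j\in N(i)}w_{ij}\min_{u\in L}
      \Big(ph_{ij}(\tau,u)+q\varphi_j(u)\Big).
  \end{align*}
\end{definition}

Throughout, $Z$ stands for either map.  We put
$\norm{\varphi}_*=\sum_i\norm{\varphi_i}_\infty$ when $Z=T$ and
$\norm{\varphi}_*=\max_i\norm{\varphi_i}_\infty$ when $Z=S$.

The main result of \cite{FS19} (Theorems 3.2, 3.4, 4.2 and 4.5 there) has two
parts.  First, $Z$ is a $q$-contraction in $\norm{\cdot}_*$ with a unique fixed
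point $\varphi^*$, and for every field $\varphi$ and integer $k\ge0$,
\begin{equation}
  \label{eq:rates}
  \norm{\varphi^*-Z^k\varphi}_*\le q^k\norm{\varphi^*-\varphi}_*,
  \qquad
  \norm{\varphi^*-\varphi}_*\le\frac1p\norm{Z\varphi-\varphi}_*.
\end{equation}
Second, the fixed points $\bar\varphi$ of $T$ and $\hat\varphi$ of $S$ are
non-negative and satisfy
\begin{align}
  \label{eq:boundT}
  \sum_{i\in V}\bar\varphi_i(x_i)&\le F(x) &&\forall x\in L^V,\\
  \label{eq:boundS}
  \hat\varphi_i(\tau)&\le f_i(\tau) &&\forall i\in V,\ \tau\in L.
\end{align}

Our starting point is that the max-marginals can be eliminated from the
statement.  By the definition of $f_i$, the bound \eqref{eq:boundS} is
equivalent to
\begin{equation}
  \label{eq:boundmax}
  \max_{i\in V}\hat\varphi_i(x_i)\le F(x)\qquad\forall x\in L^V.
\end{equation}
This is \eqref{eq:boundT} with a maximum in place of the sum.  Both bounds thus
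concern a norm of the vector of values that a field takes along one labeling.

In Section~\ref{sec:bounds} we bound this norm for every field with
$0\le\varphi\le Z\varphi$, and obtain $\varphi^*$ as the largest such field.
The linear programming description of $\bar\varphi$ in \cite{FS19} follows
from the construction.  In Section~\ref{sec:conv} we prove contraction,
uniqueness and \eqref{eq:rates}.  No outside result is used.

\subsection{Example}
\label{sec:example}

Let $G$ be a cycle, $L=\{1,2\}$ and $p=w_{ij}=1/2$.  Let $g_i(a)=a$, and let
$h_{ij}(a,b)$ be $0$ for $a=b$ and $1$ otherwise.  With these weights $T$ and
$S$ coincide.  The field $\varphi_i(a)=a$ is their fixed point, because
$\min_b(h_{ij}(a,b)+b)=a$ for both labels $a$.

Here \eqref{eq:boundT} is an equality at the two constant labelings.  In
contrast \eqref{eq:boundS} is far from tight, since $f_i(1)=n$ and
$f_i(2)=n+3$.  Our proof gives the stronger bound \eqref{eq:sharp} below, which
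in this example is an equality at every vertex and label.

\subsection{Related Work}

The only earlier proof of the full result that we know is the one in
\cite{FS19}.  It checks directly that $T$ is a contraction.  For $S$ it builds
a Markov decision process and quotes the contraction property of value
iteration.  Banach's theorem supplies the fixed points, and a geometric series
gives the second estimate in \eqref{eq:rates}.  The bound \eqref{eq:boundT}
comes from summing over the vertices.  The bound \eqref{eq:boundS} has a
separate proof, which compares the max-marginals of adjacent vertices, deduces
$Sf\le f$, and passes to the limit in $S^kf$.  Further monotone limits give
non-negativity and the linear program.  Grim and Felzenszwalb \cite{GF23} later
applied the approach through Banach's theorem to a related form of belief
propagation.

Several of our ingredients are borrowed.  For $T$,
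Proposition~\ref{pr:bound} is the summation argument of
\cite[Proposition 3.3]{FS19}.  The maximality of $\bar\varphi$, which we use to
construct it, is deduced from convergence in the proof of
\cite[Theorem 3.6]{FS19}.  Taking a supremum of subsolutions is the idea behind
Perron's method and the Knaster--Tarski theorem \cite{Tarski55}, and
Kamihigashi \cite{Kamihigashi14} has treated Bellman equations by such
order-theoretic means.  The proof of Lemma~\ref{lm:contraction} is Blackwell's
argument \cite{Blackwell65}, in the matrix form given by Toda
\cite[Theorem 3]{Toda21}.  Replacing the geometric series by the triangle
inequality is also standard \cite{Palais07}.

What we add is the reformulation \eqref{eq:boundmax} and a common form for the
two maps.  With them, a single estimate gives both lower bounds and the
existence of both fixed points.

\section{Preliminaries}

For a field $\varphi$ and a labeling $x$, let $\varphi[x]\in\R^V$ be the vector
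with entries $\varphi_i(x_i)$.  Let $W$ be the matrix of weights, with
$w_{ij}=0$ for $j\notin N(i)$.  To each map we attach a non-negative matrix
$A$, non-negative vectors $c(x)\in\R^V$ of local costs, and a norm on $\R^V$:
\[
  \renewcommand{\arraystretch}{1.5}
  \begin{array}{c|c|c|c}
    Z & A & c_i(x) & \norm{v}\\ \hline
    T & W^\top & g_i(x_i)+\sum_{j\in N(i)}\frac12h_{ij}(x_i,x_j)
      & \sum_i|v_i|\\
    S & W & g_i(x_i)+\sum_{j\in N(i)}w_{ij}h_{ij}(x_i,x_j)
      & \max_i|v_i|
  \end{array}
\]
In Definition~\ref{df:maps} the labels of the neighbors of $i$ are chosen
independently, so the sum of minima is a minimum over labelings,
\begin{equation}
  \label{eq:form}
  (Z\varphi)_i(\tau)=\min_{x:\,x_i=\tau}\big(p\,c(x)+qA\varphi[x]\big)_i.
\end{equation}

Both norms are monotone on non-negative vectors, and in both cases
\begin{equation}
  \label{eq:norms}
  \norm{Av}\le\norm{v},\qquad \norm{c(x)}\le F(x).
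\end{equation}
Indeed, for $T$ the columns of $A$ sum to one, and $\sum_ic_i(x)=F(x)$ because
each edge cost is shared equally by its endpoints.  For $S$ the rows of $A$ sum
to one, and $c_i(x)$ is a sum of distinct terms of $F(x)$ with coefficients at
most one.

For $d\in\R^V$ let $\psi+d$ be the field with entries $\psi_i(\tau)+d_i$.  If
$\varphi\le\psi+d$ then $A\varphi[x]\le A\psi[x]+Ad$ for every $x$.  Hence, by
\eqref{eq:form},
\begin{equation}
  \label{eq:order}
  \varphi\le\psi+d\quad\Longrightarrow\quad Z\varphi\le Z\psi+qAd.
\end{equation}
The case $d=0$ says that $Z$ is monotone.

\section{Fixed Point defined by Subsolutions (Lower Bounds)}
\label{sec:bounds}

Call a field $\varphi$ a \emph{subsolution} if $0\le\varphi\le Z\varphi$.  The
following estimate is the center of the proof.

\begin{proposition}
  \label{pr:bound}
  If $\varphi$ is a subsolution and $x\in L^V$, then
  $\norm{\varphi[x]}\le\norm{c(x)}\le F(x)$.
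\end{proposition}

\begin{proof}
  For every $i$, the labeling $x$ is a candidate in the minimum
  \eqref{eq:form} for $(Z\varphi)_i(x_i)$.  Therefore
  \[
    0\le\varphi[x]\le p\,c(x)+qA\varphi[x].
  \]
  Taking norms and using \eqref{eq:norms} we get
  $\norm{\varphi[x]}\le p\norm{c(x)}+q\norm{\varphi[x]}$.  Subtract the last
  term and divide by $1-q=p$.
\end{proof}

In particular the subsolutions are bounded, so we may take their supremum.

\begin{theorem}
  \label{th:bounds}
  There is a largest subsolution $\varphi^*$, and $Z\varphi^*=\varphi^*$.  The
  non-negative fields $\bar\varphi$ and $\hat\varphi$ obtained in this way from
  $T$ and $S$ satisfy \eqref{eq:boundT} and \eqref{eq:boundS}.
\end{theorem}

\begin{proof}
  The zero field is a subsolution, and by Proposition~\ref{pr:bound} no entry
  of a subsolution exceeds $\max F$.  So the entrywise supremum $\varphi^*$ of
  all subsolutions is finite and non-negative.

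  By monotonicity each subsolution satisfies
  $\varphi\le Z\varphi\le Z\varphi^*$, and hence $\varphi^*\le Z\varphi^*$.
  Applying $Z$ to this inequality shows that $Z\varphi^*$ is a subsolution too,
  and hence $Z\varphi^*\le\varphi^*$.

  Proposition~\ref{pr:bound} now gives $\norm{\varphi^*[x]}\le F(x)$ for all
  $x$.  For $T$ this is \eqref{eq:boundT}.  For $S$ it is \eqref{eq:boundmax},
  which is equivalent to \eqref{eq:boundS}.
\end{proof}

We record two consequences.  The first is Corollary 3.5 of \cite{FS19}.  The
second improves \eqref{eq:boundS} by charging a labeling only for its largest
local cost.

\begin{corollary}
  If $\bar x_i$ minimizes $\bar\varphi_i$ for each $i$, then
  $\sum_i\bar\varphi_i(\bar x_i)\le\min F\le F(\bar x)$.  Moreover, with the
  local costs attached to $S$,
  \begin{equation}
    \label{eq:sharp}
    \hat\varphi_i(\tau)\le\min_{x:\,x_i=\tau}\ \max_{j\in V}c_j(x)
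    \le f_i(\tau).
  \end{equation}
\end{corollary}

\begin{proof}
  For the first claim, minimize both sides of \eqref{eq:boundT}.  For the
  second, Proposition~\ref{pr:bound} gives
  $\hat\varphi_i(x_i)\le\max_jc_j(x)\le F(x)$, and we minimize subject to
  $x_i=\tau$.
\end{proof}

\subsection{Linear Programming Formulation}

Given $a\in\fs$, consider maximizing $\sum_{i,\tau}a_i(\tau)\varphi_i(\tau)$
subject to
\[
  \varphi[x]\le p\,c(x)+qA\varphi[x]\qquad\forall x\in L^V.
\]
For $Z=T$ this is the program in \cite[Theorem 3.6]{FS19}.

\begin{theorem}
  The field $\varphi^*$ is optimal whenever $a\ge0$, and no other field is
  optimal if all entries of $a$ are positive.
\end{theorem}

\begin{proof}
  By \eqref{eq:form} the constraints say that $\varphi\le Z\varphi$, so
  $\varphi^*$ is feasible.  Let $\varphi$ be feasible and put
  $\psi=\max(\varphi,0)$.  Then $Z\psi\ge Z\varphi\ge\varphi$ and
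  $Z\psi\ge Z0\ge0$, so $\psi$ is a subsolution.  Thus
  $\varphi\le\psi\le\varphi^*$, which implies both claims.
\end{proof}

\section{Algorithms defined by $T$ and $S$ (Convergence)}
\label{sec:conv}

It remains to show that iteration finds the field we have constructed.

\begin{lemma}[Contraction]
  \label{lm:contraction}
  All fields $\varphi,\psi$ satisfy
  $\norm{Z\varphi-Z\psi}_*\le q\norm{\varphi-\psi}_*$.
\end{lemma}

\begin{proof}
  Let $d_i=\norm{\varphi_i-\psi_i}_\infty$.  Then $\varphi\le\psi+d$ and
  $\psi\le\varphi+d$, so \eqref{eq:order} gives
  $\norm{(Z\varphi)_i-(Z\psi)_i}_\infty\le q(Ad)_i$ for each $i$.  Therefore
  \[
    \norm{Z\varphi-Z\psi}_*\le q\norm{Ad}\le q\norm{d}
    =q\norm{\varphi-\psi}_*.\qedhere
  \]
\end{proof}

\begin{theorem}
  \label{th:conv}
  The estimates \eqref{eq:rates} hold, and $\varphi^*$ is the only fixed point
  of $Z$.
\end{theorem}

\begin{proof}
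  Since $Z\varphi^*=\varphi^*$, the first estimate is
  Lemma~\ref{lm:contraction} applied $k$ times.  The second is a rearrangement
  of
  \[
    \norm{\varphi^*-\varphi}_*
    \le\norm{Z\varphi^*-Z\varphi}_*+\norm{Z\varphi-\varphi}_*
    \le q\norm{\varphi^*-\varphi}_*+\norm{Z\varphi-\varphi}_*.
  \]
  If $Z\varphi=\varphi$, the second estimate forces $\varphi=\varphi^*$.
\end{proof}

\section{Conclusion and Future Work}

Theorems~\ref{th:bounds} and~\ref{th:conv} together are the main result of
\cite{FS19}, with the same hypotheses, norms and constants.  The graph and the
costs enter only through \eqref{eq:form}, \eqref{eq:norms} and the
non-negativity of $A$ and $c$.  This also explains why the two algorithms give
different kinds of bounds: a matrix with unit column sums controls a sum over
the vertices, and a matrix with unit row sums controls a maximum.  We close
with two questions.

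\begin{enumerate}
\item \emph{Intermediate norms}.  If $W$ is doubly stochastic then $A$
  increases no $\ell_r$ norm, and the proof of Proposition~\ref{pr:bound} gives
  $\norm{\varphi^*[x]}_r\le\norm{c(x)}_r$ for $1\le r\le\infty$.  Are the
  intermediate bounds useful for discarding labels in an exact search?

\item \emph{Messages on edges}.  The algorithms of \cite{GF23} keep their
  information on directed edges.  Which bounds on their beliefs, for graphs
  with cycles, result from evaluating the messages along a single labeling?
\end{enumerate}

\end{document}
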